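\documentclass[smallextended]{svjour2}

\usepackage{amsmath, amstext, amssymb, amsfonts}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PR}{\mathbb P}
\newcommand{\QR}{\mathbb Q}
\newcommand{\ER}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Crystallization in edge-weighted exponential random graphs: Near-degeneracy and finite projective geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
Ordered phases of dense exponential random graphs are usually described by graphons. We exhibit a kind of order that no graphon detects. Consider the edge-weighted model whose second statistic is the density of $K_{3,3}$, and suppose that the support of the edge-weight distribution has a gap $(a,b)$, as it does for unweighted graphs. Let $q$ be a prime power. Tune the mean weight near $b-(b-a)/q$, and let the number of vertices $n$ be large and close in ratio to the size of a projective space over $\FF_q$. Once the repulsion exceeds a large multiple of $n$, the vertices arrange themselves into that projective space and the weights follow a polarity of it, up to a small error. A small multiple of $n$ does not suffice. The proof rests on a second order form of Sidorenko's inequality for $K_{3,3}$, valid in the upper half of the gap and sharp there exactly at prime powers, and on a stability theorem for projective spaces.
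\end{abstract}

\section{Introduction}
\label{intro}
Exponential random graphs describe a network through a few subgraph densities. Their vertices are interchangeable and carry no geometry, so any structure seen in a typical sample has been created by the interaction. This makes them a natural setting for a basic question of statistical physics: what kinds of global order can a local rule produce?

For dense graphs the answers have come mostly from graph limits. Chatterjee and Diaconis \cite{CD1} reduced the limiting normalization constant to a variational problem over graphons. They showed that attractive models resemble Erd\H{o}s-R\'enyi graphs, and that strong repulsion of a non-bipartite subgraph creates multipartite structure. Radin and Yin \cite{RY} located the attractive phase transition. Yin et al.\ \cite{YRF} and Mavi and Yin \cite{MY} sent the parameters of the edge-triangle model to infinity, where Tur\'an graphons appear. For the related lower tail of the triangle count in sparse graphs, Huang and Li \cite{HL} recently proved that optimizers are constant or have two equal blocks. At smaller deviations, Neeman et al.\ \cite{NRS} found a single planted block. In all of these results, order means a partition of the vertices into boundedly many classes.

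Edge-weighted models were analyzed by Yin \cite{Yin2016} and Bhamidi et al.\ \cite{BCCD}, and colored models by Bhattacharya et al.\ \cite{BDGZ}. Our starting point is the work of DeMuse, Larcomb and Yin \cite{DLY}. They allowed any non-degenerate weight distribution $\mu$ on $[0,1]$ and asked which features of the attractive model are independent of $\mu$ far from the origin of the parameter space. They also stressed that the limiting mean weight $u$ is constant along entire curves of parameters, so that the graph limit cannot tell these parameters apart. We follow the same curves into the repulsive half-plane, to a distance proportional to the number of vertices $n$.

We take the complete bipartite graph $K_{3,3}$ as the interaction. For fixed repulsive parameters this model has no phase transition at all. At distance of order $n$ it can crystallize. Suppose that the support of $\mu$ has a gap $(a,b)$, that $q$ is a prime power, and that $u$ is close to $b-(b-a)/q$. Suppose also that $n$ is large and close in ratio to $(q^s-1)/(q-1)$ for some $s$, a condition met by a set of integers of positive lower density. When the repulsion exceeds a large multiple of $n$, we prove that most vertices of a typical sample can be labeled by the points of a projective space over $\FF_q$ in such a way that, for most pairs, the weight is near $a$ if the two points are orthogonal and near $b$ if they are not (Theorem \ref{crystal}). No field, dimension or bilinear form appears in the definition of the model. The crystal is universal in that it depends on $\mu$ only through the two ends of the gap. To our knowledge this is the first proof that an exponential random graph generates such algebraic structure.

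The normalization constant records the arithmetic. For $u$ in the upper half of the gap we find an explicit lower bound for the ground state energy, and it is asymptotically attained if and only if $(b-a)/(b-u)$ is a prime power (Theorem \ref{ground}). In that case the correction to the graphon formula has no limit as $n\to\infty$ when the repulsion is a large fixed multiple of $n$ (Theorem \ref{free}). For simple graphs the bound is a second order term in Sidorenko's inequality \cite{Sid} for $K_{3,3}$. We determine the scale at which crystallization occurs, but not a sharp critical constant, and we do not describe the ground states for other values of $n$, or of $u$ inside the gap.

Several earlier ideas enter the argument. The expansion of a homomorphism density about a constant, and the special role of complete bipartite subgraphs in it, come from Lov\'asz \cite{Lov}. Dembowski and Wagner \cite{DW} characterized projective spaces among symmetric designs by the size of their lines, and Theorem \ref{stable} is a stability version of that result. Its proof uses Prenowitz's view of a projective geometry as a multivalued group \cite{Pre}, and the linearity test of Blum et al.\ \cite{BLR} in the Fourier form of Bellare et al.\ \cite{BCHKS}. A comparable recovery of groups from partial information is studied by Gowers and Long \cite{GL}. In the physics literature, Marinari et al.\ \cite{MPR} observed arithmetic ground states at special system sizes, for a spin model whose couplings already contain a Fourier matrix.

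Section \ref{background} sets up the model and defines crystals. Section \ref{geometry} proves the stability theorem for projective spaces. Section \ref{minimization} minimizes the energy and identifies the near minimizers. Section \ref{asymptotics} derives the consequences for the random graph and its normalization constant.

\section{Background}
\label{background}
Fix a non-degenerate probability measure $\mu$ on $[0,1]$. A weighted graph $G$ on $[n]=\{1,\dots,n\}$ is a symmetric matrix $(w_{ij})$ with zero diagonal and all other entries in $\supp\mu$. For a finite simple graph $H$ and any symmetric $n\times n$ matrix $X$, put
\begin{equation*}
t(H,X)=n^{-|V(H)|}\sum_{\phi:V(H)\to[n]}\ \prod_{\{i,j\}\in E(H)}X_{\phi(i)\phi(j)}.
\end{equation*}
Let $\PR_n$ be the law under which the weights are iid with distribution $\mu$. Throughout, $H_1$ is an edge and $H_2=K_{3,3}$. The model of \cite{DLY} is
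\begin{equation}
\label{pmf}
\PR_n^\beta(dG)=\exp\left(n^2\left(\beta_1t(H_1,G)+\beta_2t(H_2,G)-\psi_n^\beta\right)\right)\PR_n(dG),
\end{equation}
where $\psi_n^\beta$ is the normalization constant. The standard unweighted model is the case where $\mu$ is Bernoulli$(.5)$.

Let $K$ be the cumulant generating function of $\mu$, let $I$ be its Legendre transform, and let $J$ be the interior of the convex hull of $\supp\mu$. Since $I'$ is an increasing bijection from $J$ to $\mathbb R$, every $\beta$ with $\beta_2\le0$ determines a unique $u\in J$ and $\gamma\ge0$ through
\begin{equation}
\label{coord}
\beta_1+9\beta_2u^8=\tfrac12I'(u),\qquad \beta_2=-\gamma n.
\end{equation}
We use $(u,\gamma)$ as coordinates on the repulsive half-plane. Put $\theta=I'(u)$. The tilted law $\mu_u(dx)=e^{\theta x-K(\theta)}\mu(dx)$ has mean $u$, and we write $\QR_n^u$ for the law of iid weights drawn from it. Define the \emph{energy}
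\begin{equation}
\label{energy}
\cE_u(G)=n\left(t(H_2,G)-u^9-9u^8\left(t(H_1,G)-u\right)\right),
\end{equation}
and let $\varphi_n(u,\gamma)=n^{-2}\log\int e^{-\gamma n^2\cE_u}\,d\QR_n^u$. Substituting (\ref{coord}) in (\ref{pmf}) gives
\begin{align}
\label{gibbs}
\PR_n^\beta(dG)&=\exp\left(-n^2\left(\gamma\cE_u(G)+\varphi_n(u,\gamma)\right)\right)\QR_n^u(dG),\\
\label{psi}
\psi_n^\beta&=\beta_1u+\beta_2u^9-\tfrac12I(u)+\varphi_n(u,\gamma)-\frac{K(\theta)}{2n}.
\end{align}
The first three terms of (\ref{psi}) form the graphon formula, and $\varphi_n$ is the correction to it.

The energy is non-negative by Lemma \ref{expand} below. Its mean under $\QR_n^u$ is at most $24$, because at most a fraction $15/n$ of the maps $V(H_2)\to[n]$ fail to be injective and $t(H_1,G)$ has mean $u-u/n$. Jensen's inequality then gives
\begin{equation}
\label{jensen}
-24\gamma\le\varphi_n(u,\gamma)\le0.
\end{equation}
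So for fixed $u$ the graphon formula is accurate whenever $\beta_2=o(n)$. In particular the limit of $\psi_n^\beta$ at fixed $\beta$ is analytic throughout $\{\beta_2<0\}$.

A \emph{gap} of $\mu$ is an interval $(a,b)$ with $a<b$, $a,b\in\supp\mu$ and $\mu((a,b))=0$. Bernoulli weights have the gap $(0,1)$. For $u\in[(a+b)/2,b)$ we set
\begin{equation*}
L=b-a,\qquad q(u)=\frac{L}{b-u},\qquad v=(u-a)(b-u),\qquad f_*=(u-a)(b-u)^2,
\end{equation*}
\begin{equation}
\label{Estar}
E_*(u)=9u^5v^2+(6u^3-f_*)v^3.
\end{equation}
Then $q(u)$ ranges over $[2,\infty)$, and it takes the value $q$ at $u_q=b-L/q$.

For a prime power $q$, the points of the projective space $\PG(s-1,q)$ are the one-dimensional subspaces of $\FF_q^s$. There are $N_s=(q^s-1)/(q-1)$ of them. A \emph{polarity} is a bijection $p\mapsto p^\perp$ from points to hyperplanes such that $r\in p^\perp$ if and only if $p\in r^\perp$. Orthogonality for the dot product is an example. Given a polarity, put $c(p,r)=a$ if $r\in p^\perp$ and $c(p,r)=b$ otherwise.

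\begin{definition}
A weighted graph is an \emph{$\varepsilon$-crystal of order $q$} if there are an integer $s$, a polarity of $\PG(s-1,q)$, and a bijection $\iota$ from a set of at least $(1-\varepsilon)n$ vertices onto a set of at least $(1-\varepsilon)N_s$ points, such that
\begin{equation}
\label{close}
\sum_{i\ne j}\left|w_{ij}-c(\iota(i),\iota(j))\right|\le\varepsilon n^2,
\end{equation}
where the sum runs over the domain of $\iota$.
\end{definition}

\section{Approximate designs and duality}
\label{geometry}
In this section we recover an exact projective space from approximate information about triple intersections. A vanishing fraction of the points may be missing, so they have to be constructed before any classical theorem applies.

Here $n\to\infty$ along some sequence of integers. For $A\subseteq[n]$ we write $|A|$ for the \emph{density} $\#A/n$, and $\ER$ denotes a uniform average. The symbol $\approx$ relates numbers that differ by $o(1)$, or functions at $L^1$ distance $o(1)$. ``Almost all'' allows a fraction $o(1)$ of exceptions. Every $o(1)$ is uniform over the family of objects under discussion, and only finitely many families will occur.

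\begin{theorem}
\label{stable}
Fix an integer $q\ge2$. Let $A_1,\dots,A_n\subseteq[n]$ be such that $j\in A_i$ if and only if $i\in A_j$. Assume that
\begin{itemize}
\item[(A1)] $|A_i|\approx q^{-1}$ and $|A_i\cap A_j|\approx q^{-2}$ for all $i\neq j$;
\item[(A2)] for almost all pairs $i\ne j$ there are $q-1$ further vertices $k$ with $|(A_i\cap A_j)\setminus A_k|\approx0$.
\end{itemize}
Then $q$ is a prime power. For large $n$ there are an integer $s$, a polarity of $\PG(s-1,q)$, and a bijection $\iota$ from almost all vertices onto almost all points, such that for almost all pairs $j\in A_i$ if and only if $\iota(j)\in\iota(i)^\perp$.
\end{theorem}

Write $\chi_A=q\mathbf 1_A-1$ and $\chi_i=\chi_{A_i}$. Call two sets $A,B$ of density $\approx q^{-1}$ \emph{equivalent} if $\chi_A\approx\chi_B$, and \emph{independent} if $|A\cap B|\approx q^{-2}$. Then $\ER\chi_A\chi_B\approx q-1$ in the first case and $\ER\chi_A\chi_B\approx0$ in the second. Consider a family in which any two sets are equivalent or independent. For large $n$ it splits into equivalence classes. Taking inner products gives a \emph{matching principle}: if two sums of boundedly many functions $\chi_A$ from the family are approximately equal, they have the same terms up to equivalence.

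A \emph{pencil} is a collection of $q+1$ pairwise independent sets whose common intersection $Z$ has density $\approx q^{-2}$. Outside $Z$ its members are nearly disjoint, and $q^{-2}+(q+1)(q^{-1}-q^{-2})=1$. Hence almost every vertex lies in exactly one member or in all of them. Checking these cases shows that any two members $A,A'$ satisfy
\begin{equation}
\label{fusion}
\chi_A\chi_{A'}\approx\sum_{B}\chi_B,
\end{equation}
where $B$ runs over the other $q-1$ members.

Each pair in (A2) lies in a set of $q+1$ vertices whose sets $A_k$ form a pencil. We call these vertex sets \emph{lines}. By (\ref{fusion}) and matching, two lines that share two vertices coincide. We write $ij$ for the line through $i$ and $j$. It exists for almost all pairs.

\begin{lemma}
\label{plane}
Let $\mathcal B$ be a set of $o(n^2)$ pairs of distinct vertices. For almost all triples $(i,j,k)$, the line $jk$ exists and misses $i$, the lines $im$ exist for all $m\in jk$, and their union $\Pi$ is a projective plane containing no pair from $\mathcal B$.
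\end{lemma}

\begin{proof}
Add to $\mathcal B$ all pairs that lie on no line. A given vertex lies on $jk$ for at most $(q+1)n$ pairs $(j,k)$. So for almost all triples the required lines exist and $i\notin jk$. Then $\Pi$ has $q^2+q+1$ vertices.

A given pair $x\ne y$ lies in $\Pi$ for only $O(n)$ such triples. Indeed, if $x$ and $y$ lie on the same line $im$, there are $O(1)$ choices for $(i,m)$ and then $O(n)$ for $(j,k)$. Otherwise there are at most $n$ choices for $i$, then $O(1)$ choices for the two vertices where $ix$ and $iy$ meet $jk$, and these determine $jk$. It follows that almost every $\Pi$ contains no pair from $\mathcal B$. In particular any two of its vertices lie on a line.

It remains to see that this line stays in $\Pi$. Put $T=A_i\cap A_j\cap A_k$. By (\ref{fusion}),
\begin{equation*}
q^3\mathbf 1_T=(1+\chi_i)(1+\chi_j)(1+\chi_k)\approx(1+\chi_i)\Big(1+\sum_{m\in jk}\chi_m\Big)\approx1+\sum_{x\in\Pi}\chi_x.
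\end{equation*}
Thus $|T|\approx q^{-3}$, and the average of $\chi_z$ over $T$ is $\approx q-1$ for $z\in\Pi$ and $\approx0$ for $z\notin\Pi$. So $z\in\Pi$ exactly when $|T\setminus A_z|\approx0$. If $x,y\in\Pi$ and $z\in xy$, then $A_z$ contains almost all of $A_x\cap A_y$, and hence $z\in\Pi$. A linear space with $q^2+q+1$ points and $q+1$ points on each line is a projective plane.
\end{proof}

Say that a line \emph{violates} a set $A$ if it meets $A$ in neither $1$ nor $q+1$ vertices. Call a family of sets \emph{admissible} if its members have density $\approx q^{-1}$ and are each violated by $o(n^2)$ lines. Such sets are approximate hyperplanes.

\begin{lemma}
\label{extend}
Any two members of an admissible family $\cF$ are equivalent or independent. Each independent pair can be extended to a pencil, in such a way that the family $\cF^+$ obtained by adding the members of these pencils to $\cF$ is admissible.
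\end{lemma}

\begin{proof}
Let $A,A'\in\cF$, $Z=A\cap A'$ and $z=|Z|$. Almost every pair $(x,y)$ spans a line that violates neither set. This line lies in $A$ but not in $A'$ with probability $\approx q^{-2}-z^2$, and then exactly one of its vertices is in $Z$. The event $\{x\in Z,\ y\in A\setminus Z\}$ occurs when the line is of this kind and $x$ is that vertex. Therefore
\begin{equation*}
z(q^{-1}-z)\approx\frac{q^{-2}-z^2}{q+1},
\end{equation*}
which gives $z\approx q^{-1}$ or $z\approx q^{-2}$.

Assume now that $z\approx q^{-2}$. For $x\notin Z$, let $B_x$ be the set of $y\ne x$ such that $xy$ exists and meets $Z$. By Lemma \ref{plane}, almost every triple $(x,j,k)$ generates a plane $\Pi$ in which no line violates $A$ or $A'$. Each of $A\cap\Pi$ and $A'\cap\Pi$ is then a subspace that meets every line of $\Pi$, so it is a line or the whole plane. If $x\notin Z$, it follows that $Z\cap\Pi$ is a point or a line. In the first case $jk$ meets $B_x$ once, and in the second it lies in $B_x$. Hence for almost all $x\notin Z$, only $o(n^2)$ lines violate $B_x$.

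Suppose we have pairwise independent sets $B^1=A,B^2=A',\dots,B^r$ with $r\le q$, each violated by $o(n^2)$ lines and each containing almost all of $Z$. Their union misses a set of density at least $q^{-1}-q^{-2}-o(1)$. We can therefore choose $x$ outside the union so that $B_x$ is violated by $o(n^2)$ lines, $x$ is joined to almost all vertices, and only $o(n)$ lines through $x$ violate some $B^t$. Every other line through $x$ meets each $B^t$ exactly once. So $B_x$ contains almost all of $Z$, and it is made up of $(z+o(1))n$ lines through $x$, with $x$ removed. Consequently $|B_x|\approx qz\approx q^{-1}$ and $|B_x\cap B^t|\approx q^{-2}$. Take $B^{r+1}=B_x$. After $q-1$ such steps we have the pencil.
\end{proof}

We now use the symmetry of the relation $j\in A_i$. It shows that a line $\ell$ meets $A_x$ in as many vertices as there are $i\in\ell$ with $x\in A_i$. This number is $1$ or $q+1$ for almost all $x$. So we may declare almost all vertices \emph{good} in such a way that $\cF_0=\{A_i: i\text{ good}\}$ is admissible and every good vertex is joined to almost all vertices. Put $\cF_{t+1}=\cF_t^+$ for $t=0,1,2$.

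\begin{lemma}
\label{closure}
Every member of $\cF_2$ is equivalent to a member of $\cF_1$, and $\cF_1$ has $(1+o(1))n$ equivalence classes.
\end{lemma}

\begin{proof}
Call $A$ \emph{rich} if, for almost all good $l$, the product $\chi_A\chi_l$ is approximately a sum of $q-1$ functions $\chi_m$ with $m$ good. The members of $\cF_0$ are rich, since a vertex that is not good lies on at most one line through a given good vertex.

Let $t\in\{0,1\}$ and assume that the members of $\cF_t$ are rich. Let $A,A'\in\cF_t$ be independent, and let $B$ run over the other members of their pencil. For almost all good $l$, expand $\chi_{A'}\chi_l$ into functions $\chi_m$. A given $m$ occurs for only $O(1)$ values of $l$, because the bounded function $\chi_{A'}\chi_m$ has inner product at least $1/2$ with only $O(1)$ of the nearly orthogonal $\chi_l$. So for almost all $l$ we can expand each resulting $\chi_A\chi_m$ as well, and
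\begin{equation*}
\sum_B\chi_B\chi_l\approx\chi_A\chi_{A'}\chi_l
\end{equation*}
is approximately a sum of functions $\chi_m$ with $m$ good. For all but $O(1)$ values of $l$, each $\chi_B\chi_l$ also expands by (\ref{fusion}) into $q-1$ terms from $\cF_{t+2}$. By matching, these terms are equivalent to members of $\cF_0$. Thus every $B$ is rich, and so are all members of $\cF_2$.

Let $B\in\cF_2$. For almost all good $l$, the pencil through $B$ and $A_l$ contains, up to equivalence, some $A_m$ with $m\ne l$ good. By matching, $B$ is equivalent to a member of the pencil through $A_l$ and $A_m$, which lies in $\cF_1$. This proves the first claim.

If $B$ is equivalent to no member of $\cF_0$, we obtain in this way at least $n/2$ pairs $(l,m)$, none of which lies on a line of good vertices. There are only $o(n^2)$ such pairs, and each accounts for at most $q-1$ classes. Hence only $o(n)$ classes miss $\cF_0$.
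\end{proof}

We will use the Veblen-Young theorem in the following form \cite{BR}. Suppose that a finite incidence structure has more than $q^2+q+1$ points, that any two points lie on exactly one line, and that every line has $q+1\ge3$ points. Suppose also that for distinct points $A,B,C,D$, the lines $AC$ and $BD$ meet whenever $AB$ and $CD$ do. Then $q$ is a prime power and the structure is $\PG(s-1,q)$ for some $s$.

\vskip.1truein
\noindent\textit{Proof of Theorem \ref{stable}}
Let $P$ be the set of classes of $\cF_1$, with the pencils as lines. By Lemma \ref{closure} and matching, any two points lie on exactly one line. Let $A,B,C,D$ be distinct points such that $AB$ meets $CD$. If they meet at one of the four points, then so do $AC$ and $BD$. Otherwise (\ref{fusion}) gives $\ER\chi_A\chi_B\chi_C\chi_D\ge q-1-o(1)$. Grouping the product as $(\chi_A\chi_C)(\chi_B\chi_D)$ shows that $AC$ meets $BD$. So $q$ is a prime power and $P=\PG(s-1,q)$.

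For good $i$ let $\iota(i)$ be the class of $A_i$. This identifies almost all vertices with almost all points, and lines of good vertices become lines of $P$. They make up all but $o(n^2)$ of the lines of $P$.

Take $p\in P$ and a set that represents it. The good vertices of this set form a subset $B$ of $P$ of density $\approx q^{-1}$, violated by $o(n^2)$ lines of $P$. Lift $\chi_B$ to a function $\chi$ on $\FF_q^s$ with $\chi(0)=0$. For random linearly independent $x,y$, the vectors $x,y,x+y$ give three uniformly chosen distinct points on a uniformly chosen line. That line lies in $B$ with probability $\approx q^{-2}$, and otherwise almost always meets $B$ once. So
\begin{equation*}
\ER\chi(x)\chi(y)\chi(x+y)\approx\frac{(q-1)^3}{q^2}+\Big(1-\frac1{q^2}\Big)\frac{3(q-1)-(q-2)}{q+1}=q-1.
\end{equation*}
The Fourier coefficients of $\chi$ are real, and we have $\sum_\xi\hat\chi(\xi)^3\approx q-1\approx\sum_\xi\hat\chi(\xi)^2$. Hence $\hat\chi(\xi)\ge1-o(1)$ for some $\xi$, and $\xi\neq0$ because $\hat\chi(0)\approx0$. The $q-1$ nonzero multiples of $\xi$ have the same coefficient, so they carry almost all of $\sum\hat\chi^2$. Their characters add up to $q\mathbf 1_{\{\xi\cdot x=0\}}-1$. Thus $B$ differs in $o(n)$ points from a hyperplane, which we call $p^\perp$.

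Distinct points have independent representatives, so $p\mapsto p^\perp$ is a bijection onto the hyperplanes. If $p''$ is on the line $pp'$, then $p''^\perp$ contains almost all of the subspace $p^\perp\cap p'^\perp$, and therefore all of it. So the points of $pp'$ are sent onto the $q+1$ hyperplanes through that subspace. It follows that $r^*=\{p:r\in p^\perp\}$ is a subspace for each $r$, and by counting it is a hyperplane.

By construction, $j\in A_i$ agrees with $\iota(j)\in\iota(i)^\perp$ for almost all pairs. The symmetry of the first relation then gives $r^*=r^\perp$ for almost all $r$, since distinct hyperplanes differ in a positive fraction of the points. Now let $r$ be arbitrary. There are two lines through $r$, each containing two further points $r_1,r_2$ at which the two maps agree. For each of these lines, both $r^*$ and $r^\perp$ contain $r_1^\perp\cap r_2^\perp$. The two lines give distinct subspaces of codimension two, and at most one hyperplane contains both. So $r^*=r^\perp$ for every $r$, which says that $\perp$ is a polarity. \qed

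\section{Minimization analysis}
\label{minimization}
In this section we show that the energy (\ref{energy}) enforces the hypotheses of Theorem \ref{stable}. The results are deterministic, and $n\to\infty$ along any sequence of integers.

\begin{theorem}
\label{ground}
Let $(a,b)$ be a gap of $\mu$, let $u_n\to u\in[(a+b)/2,b)$, and put $q=q(u)$.
\begin{itemize}
\item[(i)] Any weighted graphs $G_n$ satisfy $\liminf\cE_{u_n}(G_n)\ge E_*(u)$.
\item[(ii)] If $\cE_{u_n}(G_n)\to E_*(u)$, then $q$ is a prime power and $G_n$ is an $o(1)$-crystal of order $q$. In particular $n/N_s\to1$ for some $s=s(n)$.
\item[(iii)] If $q$ is a prime power and $n/N_{s(n)}\to1$, then $\min_G\cE_{u_n}(G)\to E_*(u)$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{sidorenko}
Let $G_n$ be simple graphs with $t(H_1,G_n)\to u\in[1/2,1)$. Then
\begin{equation*}
t(K_{3,3},G_n)\ge t(H_1,G_n)^9+\frac{9u^7(1-u)^2+6u^6(1-u)^3-u^4(1-u)^5-o(1)}{n}.
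\end{equation*}
Equality is possible along some sequence of $n$ if and only if $1/(1-u)$ is a prime power. Graphs attaining it are $o(1)$-crystals of that order.
\end{corollary}

Given $G$ and $u\in(0,1)$, put $X_{ij}=w_{ij}-u$ for all $i,j$, including $i=j$, and define
\begin{equation*}
d_i=\frac1n\sum_xX_{ix},\qquad\rho_{ij}=\frac1n\sum_xX_{ix}X_{jx},\qquad f_{ijk}=\frac1n\sum_xX_{ix}X_{jx}X_{kx}.
\end{equation*}
Angle brackets denote the average over all free indices. Thus
\begin{equation*}
\av{\rho^2}=t(C_4,X),\qquad\av{f^2}=\av{\rho^3}=t(K_{2,3},X),\qquad\av{f^3}=t(K_{3,3},X).
\end{equation*}
Put $S_1=n\av{d^2}$, $S_2=n\av{\rho^2}$ and $\sigma=\|X\|_{\mathrm{op}}/n$, so that $\sigma^4\le S_2/n$. As a function of any one index, each of $d,\rho,f$ is the image under $X/n$ of a vector with entries in $[-1,1]$. Therefore
\begin{equation}
\label{oneindex}
\frac1n\sum_id_i^2\le\sigma^2,\qquad\frac1n\sum_j\rho_{ij}^2\le\sigma^2,\qquad\frac1n\sum_kf_{ijk}^2\le\sigma^2.
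\end{equation}

\begin{lemma}
\label{expand}
Let $u$ range over a compact subset of $(0,1)$. There is $c>0$ such that $\cE_u\ge c(S_1+S_2)$. If $S_1+S_2=O(1)$, then
\begin{equation}
\label{expansion}
\cE_u=D+9u^5n\av{\rho^2}+6u^3n\av{\rho^3}+n\av{f^3}+o(1),
\end{equation}
where $12u^7S_1\le D\le42S_1$.
\end{lemma}

\begin{proof}
Write $n^{-1}\sum_xw_{ix}w_{jx}=u^2+h_{ij}$ and $n^{-1}\sum_xw_{ix}w_{jx}w_{kx}=u^3+g_{ijk}$. Then
\begin{equation*}
h_{ij}=u(d_i+d_j)+\rho_{ij},\qquad g_{ijk}=u^2(d_i+d_j+d_k)+u(\rho_{ij}+\rho_{ik}+\rho_{jk})+f_{ijk}.
\end{equation*}
Weights are non-negative, so $d\ge-u$, $h\ge-u^2$ and $g\ge-u^3$. Counting $K_{1,2}$, $K_{1,3}$ and $K_{2,3}$ from both sides gives
\begin{equation*}
\av{u^2+h}=\av{(u+d)^2},\quad\av{u^3+g}=\av{(u+d)^3},\quad\av{(u^3+g)^2}=\av{(u^2+h)^3}.
\end{equation*}
Together with $t(H_2,G)=\av{(u^3+g)^3}$, these yield
\begin{align}
\label{id1}
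\cE_u/n&=3u^6\av{d^2(3u+d)}+\av{g^2(3u^3+g)},\\
\label{id2}
\av{g^2}&=\av{h^2(3u^2+h)}-u^3\av{d^2(3u+2d)}.
\end{align}
By (\ref{id1}), $\av{d^2}$ and $\av{g^2}$ are $O(\cE_u/n)$. By (\ref{id2}) so is $\av{h^2}$, and hence so is $\av{\rho^2}$.

Now assume that $S_1+S_2=O(1)$, so that $\sigma\to0$. Each of the seven terms of $g$ has mean square $O(1/n)$. If $\alpha,\alpha'$ are two different terms, one of them has an index that the other lacks. Averaging over that index first, (\ref{oneindex}) gives $\av{\alpha^2\alpha'^2}=o(1/n)$, and then $\av{\alpha^2|\alpha'|}=o(1/n)$ by Cauchy-Schwarz. A product of three different terms is bounded by such expressions. So all mixed cubic terms are negligible:
\begin{align*}
\av{h^3}&=2u^3\av{d^3}+\av{\rho^3}+o(1/n),\\
\av{g^3}&=3u^6\av{d^3}+3u^3\av{\rho^3}+\av{f^3}+o(1/n).
\end{align*}
Also $|\av{d_i\rho_{ij}}|=|\av{d_iX_{ix}d_x}|\le\sigma\av{d^2}$, so
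\begin{equation*}
\av{h^2}=\av{\rho^2}+2u^2\av{d^2}+2u^2\av d^2+o(1/n).
\end{equation*}
Substituting in (\ref{id1}) and (\ref{id2}) gives (\ref{expansion}) with $D=6u^6n\av{d^2(3u+d)}+18u^7n\av d^2$.
\end{proof}

The next lemma produces graphs of low energy. It also bounds their probability, which will be needed in Section \ref{asymptotics}.

\begin{lemma}
\label{construct}
Let $(a,b)$ be a gap of $\mu$, let $q$ be a prime power, and let $\kappa>0$. There are $\delta>0$ and $\Lambda<\infty$ such that
\begin{equation*}
\QR_n^u\left(\cE_u\le E_*(u_q)+\kappa\right)\ge e^{-\Lambda n^2}
\end{equation*}
whenever $n$ is large, $|u-u_q|\le\delta$, and $|n/N_s-1|\le\delta$ for some $s$.
\end{lemma}

\begin{proof}
Evaluate $v$ and $f_*$ at $u_q$, and put $N=N_s$. Let $R$ be the $0$-$1$ matrix of orthogonality for the dot product on $\PG(s-1,q)$, let $\mathbf J$ be the all-ones matrix, and put $Y=-L(R-N_{s-1}\mathbf J/N)$. Any $r\le3$ linearly independent points are orthogonal to exactly $N_{s-r}=q^{-r}N+O(1)$ common points. It follows that
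\begin{equation*}
Y\mathbf 1=0,\qquad Y^2=L^2q^{s-2}(\mathrm{Id}-\mathbf J/N),\qquad L^2q^{s-2}/N\to v.
\end{equation*}
The quantity $f_{ijk}$ formed from $Y$ is $-f_*+O(1/N)$ on the $(q-1)N(N-1)$ collinear triples of distinct points. It is $O(1/N)$ on all other triples except the $N$ constant ones. Since $(q-1)f_*^2=v^3$,
\begin{equation}
\label{values}
Nt(C_4,Y)\to v^2,\qquad Nt(K_{2,3},Y)\to v^3,\qquad Nt(K_{3,3},Y)\to-f_*v^3.
\end{equation}

Take a small $\eta>0$ and $\delta=\eta(b-u_q)/2$. Below, implied constants do not depend on $\eta$, and $n$ is large in terms of $\eta$. Turn $Y$ into an $n\times n$ matrix $Y'$ by deleting points or by adding zero rows and columns. The numbers $u+(1-\eta)Y'_{ij}$ lie in $[a,b]$. Draw independent weights with these means, each from a mixture of $\mu$ conditioned on $[a-\eta,a]$ and $\mu$ conditioned on $[b,b+\eta]$. The mixtures have densities with respect to $\mu_u$ that are bounded in terms of $\eta$. It therefore suffices to show that $\cE_u\le E_*(u_q)+O(\eta^{1/4})$ with probability at least $1/2$.

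We have $X=(1-\eta)Y'+\Xi$ up to a bounded diagonal matrix, where $\Xi$ has independent centered entries above the diagonal. Their variances are $O(\eta)$ outside the added rows and columns. So $\|\Xi\mathbf 1\|^2$ has mean $O(\eta n^2)$ and $\tr\Xi^4$ has mean $O(\eta n^3)$. Pad all matrices with zeros to a common size. We have $\|Y\|_{\mathrm{op}}=O(\sqrt n)$, the matrix $Y-Y'$ has rank $O(\eta n)$, and $\|Y'\mathbf 1\|^2=O(\eta n^2)$ because $Y\mathbf 1=0$. By Markov's inequality, with probability at least $1/2$,
\begin{equation*}
S_1=O(\eta),\qquad\tr(X-Y)^4=O(\eta n^3),\qquad\tr X^4+\tr Y^4=O(n^3).
\end{equation*}
For $F\in\{C_4,K_{2,3},K_{3,3}\}$, replace $Y$ by $X$ on one edge of $F$ at a time. That edge lies in an induced $4$-cycle. Once the other vertices are fixed, the sum over this cycle is the trace of a product of four matrices separated by diagonal contractions. H\"older's inequality for Schatten norms gives $nt(F,X)=Nt(F,Y)+O(\eta^{1/4})$. Now apply (\ref{expansion}) and (\ref{values}).
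\end{proof}

\noindent\textit{Proof of Theorem \ref{ground}}
Part (iii) follows from (i) and Lemma \ref{construct}. For (i) and (ii) we may assume that the energy is bounded, so that Lemma \ref{expand} applies. The matrix $X$ is centered at $u_n$, but in coefficients we replace $u_n$ by $u$ at a cost of $o(1)$.

\emph{Exceptional indices.} Call a vertex exceptional if $|d_i|>n^{-1/8}$. Call a pair $(i,j)$ exceptional if $i=j$, if it contains an exceptional vertex, or if $|\rho_{ij}|>n^{-1/8}$. There are $O(n^{1/4})$ exceptional vertices and $O(n^{5/4})$ exceptional pairs, while $\sigma^2=O(n^{-1/2})$. By (\ref{oneindex}), pairs containing an exceptional vertex contribute $o(1)$ to $n\av{\rho^2}$, and triples containing an exceptional pair contribute $o(1)$ to $n\av{f^2}$.

\emph{A lower bound for $f$.} No entry of $G$ lies in $(a,b)$, so
\begin{equation*}
e_i=\frac1n\sum_x(w_{ix}-a)(w_{ix}-b)\ge0.
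\end{equation*}
From
\begin{equation}
\label{square}
X_{ix}^2=v-(2u-a-b)X_{ix}+(w_{ix}-a)(w_{ix}-b)+o(1)
\end{equation}
we get $\rho_{ii}=v_i+O(|d_i|)+o(1)$, where $v_i=v+e_i$. The numbers $y=b-w$ lie in $(-\infty,0]\cup[L,b]$, and any three such numbers satisfy
\begin{equation}
\label{three}
y_1y_2(y_3-L)\le b\max_ry_r(y_r-L).
\end{equation}
Indeed, the left side can be positive in only two cases. If all three numbers are at least $L$, it is at most $by(y-L)$, with $y$ the largest of them. If exactly two are non-positive, it is at most $by(y+L)$, with $y$ the larger absolute value of those two.

Apply (\ref{three}) to rows $i,j,k$ and average over the columns. For a triple with no exceptional pair this gives
\begin{equation*}
f_{ijk}+f_*\ge-b(e_i+e_j+e_k)-o(1).
\end{equation*}
For the same triples $f_{ijk}\ge-u^3-o(1)$, since $g\ge-u^3-o(1)$. Put $\omega=u^3-f_*$, which is non-negative because $b-u\le u-a\le u$, and let $\zeta_i=\min(be_i,\omega)$. The two bounds together show that $f_{ijk}+f_*+\zeta_i+\zeta_j+\zeta_k\ge-o(1)$. Define
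\begin{equation*}
T=n\av{f_{ijk}^2\,|f_{ijk}+f_*+\zeta_i+\zeta_j+\zeta_k|},\qquad\lambda_{xy}=\frac1n\sum_i\zeta_iX_{ix}X_{iy}.
\end{equation*}
Removing the absolute value changes $T$ by $o(1)$. Since $\av{f^2}=\av{\rho^3}$ and $\av{\zeta_if_{ijk}^2}=\av{\lambda_{xy}\rho_{xy}^2}$, the expansion (\ref{expansion}) becomes
\begin{equation}
\label{master}
\cE_{u_n}=D+T+\frac1n\sum_{x,y}\rho_{xy}^2\left(9u^5+(5u^3+\omega)\rho_{xy}-3\lambda_{xy}\right)+o(1).
\end{equation}

\emph{Off-diagonal terms.} Let $x\ne y$ be non-exceptional vertices. Since $X_{ix}X_{iy}\le w_{ix}w_{iy}+u_n^2$, we have $\lambda_{xy}\le\omega(\rho_{xy}+2u^2)+o(1)$. Also $\rho_{xy}\ge-u^2-o(1)$. So the bracket in (\ref{master}) is at least
\begin{equation*}
9u^5-6\omega u^2+(5u^3-2\omega)\rho_{xy}-o(1)\ge4u^2f_*-o(1).
\end{equation*}

\emph{Diagonal terms.} We have $0\le\lambda_{xx}\le\omega\rho_{xx}$ and $\av{\lambda_{xx}}=\av{\zeta_i\rho_{ii}}\le(bv+\omega)\av e+o(1)$. Therefore
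\begin{align*}
\av{v_x^2\lambda_{xx}}&\le v^2\av{\lambda_{xx}}+\omega\av{(v_x^2-v^2)v_x}+o(1)\\
&\le bv^3\av e+\omega\av{v_x^3-v^3}+o(1).
\end{align*}
Up to $o(1)$, the diagonal part of the sum in (\ref{master}) is thus at least
\begin{equation*}
E_*(u)+9u^5\av{v_x^2-v^2}+(5u^3-2\omega)\av{v_x^3-v^3}-3bv^3\av e\ge E_*(u)+12u^5v\av e,
\end{equation*}
where we used $b\le2u$ and $v\le u^2$. Altogether,
\begin{equation}
\label{coercive}
\cE_{u_n}\ge E_*(u)+12u^7S_1+12u^5v\av e+\frac{4u^2f_*}n\sum_{x\ne y}\rho_{xy}^2+T-o(1).
\end{equation}
This proves (i).

\emph{Near equality.} Assume that $\cE_{u_n}\to E_*(u)$. Then the four non-negative terms after $E_*(u)$ in (\ref{coercive}) tend to zero. Since $|\lambda_{xy}|\le b\av e$, we have $n\av{\zeta_if_{ijk}^2}\to0$, and so
\begin{equation}
\label{twovalued}
n\av{f^2\,|f+f_*|}\to0.
\end{equation}
Let $M=X/\sqrt n$ and use the normalized Schatten norms $\|B\|_r=(n^{-1}\tr|B|^r)^{1/r}$. Since $M^2=\rho$, we have $\|M\|_4=O(1)$ and $\|M^2-v\,\mathrm{Id}\|_2\to0$. Let $D_i$ be the diagonal matrix with entries $X_{ix}$, so that $f_{ijk}=(MD_iM)_{jk}$. Then
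\begin{equation*}
\sum_kf_{ijk}^2=\frac vn\sum_xX_{ix}^2X_{jx}^2+\left(MD_i(M^2-v\,\mathrm{Id})D_iM\right)_{jj}.
\end{equation*}
The absolute value of the last term, averaged over $j$, is at most $\|M\|_4^2\|M^2-v\,\mathrm{Id}\|_2=o(1)$. By (\ref{square}), the first term is $v^3+O(|d_i|+|d_j|+|\rho_{ij}|+e_i+e_j)+o(1)$. Hence
\begin{equation}
\label{mass}
\sum_kf_{ijk}^2=v^3+o(1)\quad\text{for almost all }(i,j).
\end{equation}

Choose a set $W$ of $n-o(n)$ vertices on which $e_i+|d_i|+\sum_{j\ne i}\rho_{ij}^2=o(1)$ uniformly. Put $A_i=\{x:w_{ix}\le a\}$. Every entry $w$ is within $(w-a)(w-b)/L$ of the nearer end of the gap. So for $i\in W$, row $i$ of $X$ is $\approx-(b-u)(q\mathbf 1_{A_i}-1)$. The relations $d_i\approx0$ and $\rho_{ij}\approx0$ now give (A1) on $W$. For distinct $i,j,k\in W$ they also give
\begin{equation}
\label{meaning}
f_{ijk}+f_*\approx L^3\,|(A_i\cap A_j)\setminus A_k|.
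\end{equation}
Triples with $k\notin W$ contribute $o(1)$ to $n\av{f^2}$, because $\|MD_kM\|_2^2\le\|M\|_4^4$. So do triples with $k\in\{i,j\}$, which contain an exceptional pair. By (\ref{twovalued}) there is then a sequence $\varepsilon_n\to0$ such that, for almost all $(i,j)$, all but $o(1)$ of the sum (\ref{mass}) comes from vertices $k\in W\setminus\{i,j\}$ with $|f_{ijk}+f_*|\le\varepsilon_n$. The number of these $k$ is
\begin{equation*}
v^3/f_*^2+o(1)=q-1+o(1).
\end{equation*}
So $q$ is an integer, and (A2) holds by (\ref{meaning}).

Delete the vertices outside $W$ and apply Theorem \ref{stable}. It shows that $q$ is a prime power and that the relation $w_{ij}\le a$ agrees with a polarity on almost all pairs. Rounding each weight to the nearer end of the gap changes the sum in (\ref{close}) by at most $n^2\av e/L=o(n^2)$. This proves (ii). \qed

\vskip.1truein
\noindent\textit{Proof of Corollary \ref{sidorenko}}
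Apply (i) and (ii) with $(a,b)=(0,1)$ and $u_n=t(H_1,G_n)$. If $1/(1-u)$ is a prime power, take minimizers of $\cE_u$ along $n=N_s$. Their edge densities tend to $u$ by Lemma \ref{expand}, and convexity of $x^9$ gives $n(t(H_2,G_n)-t(H_1,G_n)^9)\le\cE_u(G_n)\to E_*(u)$. \qed

\begin{remark}
At $u=1/2$ the constant in Corollary \ref{sidorenko} is $14/2^9$, and it can be checked by a direct count. Join two of the $n=2^s-1$ nonzero vectors of a symplectic space over $\FF_2$ when their product is $1$. Sorting triples of vertices by their linear relations gives
\begin{equation*}
t(K_{3,3},G)=\frac{(n+1)^3}{2^9n^6}\left(64n+24n(n-1)+n(n-1)(n-3)\right),
\end{equation*}
while $t(H_1,G)=(n+1)/(2n)$.
\end{remark}

\section{Universal asymptotics}
\label{asymptotics}
We return to the random graph (\ref{pmf}) with $H_2=K_{3,3}$, in the coordinates (\ref{coord}). The first theorem shows that crystallization takes place when $-\beta_2$ is of order $n$.

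\begin{theorem}
\label{crystal}
Consider a probability measure $\mu$ on $[0,1]$ with a gap $(a,b)$, and a prime power $q$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there are positive $\delta,\gamma_0,c,n_0$ with the following property. If $n\ge n_0$, $|n/N_s-1|\le\delta$ for some $s$, $|u-u_q|\le\delta$ and $\gamma\ge\gamma_0$, then
\begin{equation*}
\PR_n^\beta(G\text{ is an $\varepsilon$-crystal of order }q)\ge1-e^{-c\gamma n^2}.
\end{equation*}
\item[(ii)] There are positive $\varepsilon_0,\gamma_1,c$ such that, if $n$ is large, $|u-u_q|\le(b-u_q)/2$ and $0\le\gamma\le\gamma_1$, then
\begin{equation*}
\PR_n^\beta(G\text{ is an $\varepsilon_0$-crystal of order }q)\le e^{-cn^2}.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) There is $\kappa>0$ such that, for $n$ large and $u$ near $u_q$, every graph with $\cE_u\le E_*(u_q)+2\kappa$ is an $\varepsilon$-crystal of order $q$. Otherwise we could choose a sequence of counterexamples contradicting Theorem \ref{ground}. Lemma \ref{construct} gives
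\begin{equation}
\label{lower}
\varphi_n(u,\gamma)\ge-\gamma(E_*(u_q)+\kappa)-\Lambda.
\end{equation}
By (\ref{gibbs}), the graphs that are not $\varepsilon$-crystals have total probability at most $e^{(\Lambda-\gamma\kappa)n^2}$. Take $\gamma_0=2\Lambda/\kappa$ and $c=\kappa/2$.

(ii) Put $\varepsilon_0=(b-u_q)/8$. There are $e^{O(n\log n)}$ choices of $s$, the polarity and $\iota$. Under $\QR_n^u$ each term in (\ref{close}) has mean at least $\min(u-a,b-u)\ge4\varepsilon_0$, so the sum has mean at least $3\varepsilon_0n^2$. By Hoeffding's inequality and a union bound, the $\varepsilon_0$-crystals have $\QR_n^u$-probability at most $e^{-2cn^2}$ for some $c>0$. By (\ref{gibbs}) and (\ref{jensen}), the density of $\PR_n^\beta$ with respect to $\QR_n^u$ is at most $e^{24\gamma n^2}$. Take $\gamma_1=c/24$.
\end{proof}

\begin{remark}
The graph limit is the same in both regimes. By (\ref{gibbs}) and (\ref{jensen}), $\PR_n^\beta(\cE_u>25)\le e^{-\gamma n^2}$. When $\cE_u\le25$, Lemma \ref{expand} gives $\sigma=O(n^{-1/4})$, and $\sigma$ bounds the cut distance from $G$ to the constant graphon $u$.
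\end{remark}

In the attractive nearly complete region, it was shown in \cite{DLY} that the leading asymptotics of the normalization constant do not depend on $\mu$, for symmetric $\mu$ with bounded rate function. In our regime the correction $\varphi_n$ is sensitive to the arithmetic of both $q(u)$ and $n$.

\begin{theorem}
\label{free}
Consider a probability measure $\mu$ on $[0,1]$ with a gap $(a,b)$, and fix $u\in[(a+b)/2,b)$. If $q(u)$ is not a prime power, there is $\kappa>0$ such that
\begin{equation*}
\limsup_{n\to\infty}\varphi_n(u,\gamma)\le-\gamma(E_*(u)+\kappa)\quad\text{for all }\gamma\ge0.
\end{equation*}
If $q(u)$ is a prime power, then
\begin{equation*}
\lim_{\gamma\to\infty}\frac1\gamma\limsup_{n\to\infty}\varphi_n(u,\gamma)=-E_*(u),
\end{equation*}
and for every sufficiently large $\gamma$ the sequence $\varphi_n(u,\gamma)$ does not converge.
\end{theorem}

\begin{proof}
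We always have $\varphi_n(u,\gamma)\le-\gamma\min_G\cE_u(G)$. Together with Theorem \ref{ground}, this gives the first claim and the upper bound in the second. If $q(u)$ is a prime power, then (\ref{lower}) holds along $n=N_s$ for every $\kappa>0$, with $\Lambda$ depending on $\kappa$ but not on $\gamma$. This gives the limit.

Along $n=\lfloor3N_s/2\rfloor$, all the ratios $n/N_{s'}$ stay away from $1$. By Theorem \ref{ground}, the minimum energy along this sequence eventually exceeds $E_*(u)+2\kappa$ for some $\kappa>0$. Comparing with (\ref{lower}) shows that $\varphi_n(u,\gamma)$ has no limit once $\gamma\kappa>\Lambda$.
\end{proof}

Finally, the gap cannot be dispensed with. For distributions such as Uniform$(0,1)$ and Beta$(2,2)$, strong repulsion only makes the weights nearly equal.

\begin{proposition}
Let $\mu$ be non-degenerate and let $u\in J\cap\supp\mu$. For every $\varepsilon>0$ there are positive $\gamma_0$ and $c$ such that, for $n$ large and $\gamma\ge\gamma_0$,
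\begin{equation*}
\PR_n^\beta\Big(\sum_{i,j}(w_{ij}-u)^2\le\varepsilon n^2\Big)\ge1-e^{-c\gamma n^2}.
\end{equation*}
\end{proposition}

\begin{proof}
Outside this event $S_2\ge\av{\rho_{ii}}^2\ge\varepsilon^2$. By Lemma \ref{expand} the energy there is at least $2\kappa$ for some $\kappa>0$. Condition $\mu$ on $[u-\eta,u+\eta]$, and mix in a proportion $O(\eta)$ of $\mu_{u'}$, where $u'$ is one of two fixed points of $J$ on either side of $u$. This produces a law with mean $u$, variance $O(\eta)$ and bounded density with respect to $\mu_u$. For iid weights from this law, the estimates for $\Xi$ in Lemma \ref{construct} give $S_1+S_2=O(\eta)$ with probability at least $1/2$. Then $\cE_u=O(\eta)$ by (\ref{expansion}), since $\av{|f|^3}\le\av{f^2}\le\av{\rho^2}$. For small $\eta$ we obtain $\QR_n^u(\cE_u\le\kappa)\ge e^{-\Lambda n^2}$, and we conclude as in Theorem \ref{crystal}(i).
\end{proof}

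\end{document}
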